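# Variance minimization of Markov rewards with large storage: dimension-free bounds on the value of forecasts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process; Variance criterion; Energy storage; Forecast; Prophet inequality

## Abstract

A finite ergodic Markov chain produces a $d$-dimensional reward, which passes through a lossless storage without power limits. The storage level must stay in $BK$, where $K$ is a convex body and $B$ is a size parameter. We minimize the steady state variance of the output, weighted by the inverse of the limiting cumulative covariance of the input, which is assumed nonsingular. For $d=1$ this is the ordinary variance up to scale. As $B\to\infty$, the minimum is asymptotic to $\lambda/B^2$ if the forecast horizon is $o(B^2)$, and to $\mu/B^2$ if the horizon grows faster than $B^2$. Our main result is that
$$4\le \lambda/\mu\le 729/64$$
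for every such chain, every dimension and every convex body. For a large storage, a perfect forecast is therefore worth an enlargement by a factor between $2$ and $27/8$. The constant $4$ is best possible. For a single storage the ratio is $6$, and both minimal variances are determined to leading order by the limiting cumulative variance of the input.

## 1. Introduction

The variance criterion for Markov decision processes (MDPs) is used when the steadiness of a reward matters. Xia (2016) introduced the pseudo variance for this criterion and derived a variance difference formula and a policy iteration algorithm. Xia and Ma (2023) later gave global algorithms for finite models. The motivating application in Xia (2016) is a wind farm whose output is smoothed by a storage, with no energy abandoned. That paper also distinguishes the steady state variance, which it optimizes, from the limiting cumulative variance. Algorithms of this kind solve a given instance. They do not say how small the variance can be made, or how much of it is due to ignorance of the future.

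In the engineering literature, storage policies that reduce variability have been computed by dynamic programming (Haessig et al., 2014). Performance limits under other costs are known for single sites and regular grids (Su & El Gamal, 2011; Kanoria et al., 2011). For one storage with a known input, the smoothest output is a taut string (Salehi et al., 1998). Lifshits and Setterqvist (2015) studied its energy for a scalar Brownian input and found the best Markovian causal strategy. For a strip of unit width, the causal constant is $\pi^2$ and the noncausal constant is $\pi^2/6$ (Lifshits & Podchishchailov, 2024). Lifshits and Siuniaev (2021) treated scalar random walks.

Comparisons between causal and clairvoyant decisions are called prophet inequalities (Krengel & Sucheston, 1977). In several dimensions, the value of predictions can be computed for unconstrained linear quadratic control (Yu et al., 2020). For chasing convex bodies chosen by an adversary, the competitive ratio must grow with the dimension (Friedman & Linial, 1993). We know of no earlier bound for constrained stochastic smoothing that is uniform in the dimension and in the shape of the constraint.

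In this paper, we prove such a bound in both directions. The input is a finite ergodic Markov chain with vector rewards and nonsingular limiting cumulative covariance $\Sigma$. The storage is lossless, has no power limits, and has a convex feasible set $BK$. The output variance is weighted by $\Sigma^{-1}$. In the limit $B\to\infty$, we show that a perfect forecast divides the minimal variance by at least $4$ and at most $729/64<11.4$. The factor $4$ is best possible. We do not know the best upper constant. We also show that a forecast horizon $o(B^2)$ gives no gain to leading order, while a horizon growing faster than $B^2$ gives the whole gain.

The difficulty is that the two minima are different kinds of quantities. The causal one is a Dirichlet eigenvalue. The clairvoyant one is the energy of the smoothest path in a random tube, and its scalar computation depends on the order of the real line.

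We compare them without computing either. The tool is the probability that Gaussian noise stays in a randomly shifted convex set, a quantity studied by Dereich and Lifshits (2005) and, for scalar tubes, by Lv (2019). Time reversal shows that a rescaled logarithm of this probability is a supersolution of a heat equation, which gives the factor $4$. Its gradient serves as a dual variable for the clairvoyant problem, which gives the factor $729/64$. These two inequalities are the main new steps. The passage from Markov chains to Brownian motion adapts known methods, which we credit where they are used.

Section 2 states the problem. Section 3 identifies the two limits and compares them. Section 4 works out the single storage, and Section 5 discusses what remains open.

## 2. Problem formulation

Let $\{X_t\}$ be an irreducible and aperiodic Markov chain on a finite set $\mathcal S$, with transition matrix $\boldsymbol P$ and steady state distribution $\boldsymbol\pi$. State $i$ yields a reward $r(i)\in\mathbb R^d$, such as the production of $d$ wind farms. The mean and the *limiting cumulative covariance* are
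$$\eta:=\sum_{i\in\mathcal S}\pi(i)r(i),\qquad \Sigma:=\lim_{T\to\infty}\frac1T\,\mathbb{COV}\Big[\sum_{t=0}^{T-1}r(X_t)\Big].\tag{1}$$
We assume throughout that $\Sigma$ is positive definite. For $d=1$, it is the limiting cumulative variance $\eta_{\sigma l}$ of Xia (2016).

A *convex body* is a compact convex set with the origin in its interior. Fix a convex body $K\subset\mathbb R^d$ and a size $B\ge1$. At time $t$ we choose an output $Y_t\in\mathbb R^d$, subject only to
$$Z_0=0,\qquad Z_{t+1}=Z_t+r(X_t)-Y_t\in BK.\tag{2}$$
Here $Z_t$ is the storage level, measured from an interior reference point. Separate batteries correspond to a box, and one shared capacity corresponds to a simplex.

A policy has *forecast horizon* $L\in\{0,1,\ldots,\infty\}$ if $Y_t$ is a measurable function of $X_0,\ldots,X_{t+L}$ and of a random seed independent of the chain. Let $\Psi_L$ be the set of these policies. The case $L=0$ is an MDP with state $(X_t,Z_t)$, and $L=\infty$ is a perfect forecast.

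Since $Z_t$ is bounded, the long-run mean output is $\eta$ under every policy. The pseudo variance about $\eta$ is thus the true variance. The minimal weighted steady state variance is
$$V(B,L):=\inf_{\Psi_L}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(Y_t-\eta)^{\mathsf T}\Sigma^{-1}(Y_t-\eta)\big].\tag{3}$$
The weight makes (3) independent of the choice of linear coordinates. If $\Sigma$ is a multiple of the identity, and in particular if $d=1$, the criterion is proportional to the sum of the output variances.

Put $\xi_t:=\Sigma^{-1/2}(r(X_t)-\eta)$ and $u_t:=\Sigma^{-1/2}(Y_t-\eta)$. Until the end of Section 3, $Z_t$ and $K$ denote their images under $\Sigma^{-1/2}$. Then $Z_{t+1}=Z_t+\xi_t-u_t\in BK$, and the cost per stage is $|u_t|^2$.

Two constants of $K$ will describe (3). Let $W$ be a standard Brownian motion in $\mathbb R^d$. The first constant, $\lambda=\lambda(K)$, is the principal Dirichlet eigenvalue of $-\Delta$ in the interior of $K$. It satisfies $\lambda(sK)=\lambda/s^2$.

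If $\phi>0$ is the eigenfunction, then $e^{\lambda t/2}\phi(z+W_t)$, stopped at the boundary, is a martingale. Applying this to $K$ and to $(1+\varepsilon)K$ gives the standard bounds
$$\frac{\phi(z)}{\max\phi}\,e^{-\lambda T/2}\le\mathbb P\{z+W_t\in K\text{ for all }t\le T\}\le C_\varepsilon\, e^{-\lambda T/(2(1+\varepsilon)^2)},\quad z\in K.\tag{4}$$

For the second constant, define the *energy* of a continuous path $w$ by
$$\mathcal E_T(w;K):=\inf\Big\{\int_0^T|h'(t)|^2dt:\ w(t)-h(t)\in K\text{ for all }t\le T\Big\},\tag{5}$$
where $h$ is absolutely continuous and has free end points. We omit $K$ when it is clear. Restricting $h$ to subintervals shows that $\mathbb E\,\mathcal E_T(W)$ is superadditive in $T$. Hence we may define
$$\mu=\mu(K):=\lim_{T\to\infty}\frac{\mathbb E\,\mathcal E_T(W)}T=\sup_{T>0}\frac{\mathbb E\,\mathcal E_T(W)}T .\tag{6}$$
We will see that $0<\mu<\infty$. Brownian scaling gives
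$$\mathbb E\,\mathcal E_T(W;sK)=\mathbb E\,\mathcal E_{T/s^2}(W)\le\frac{\mu T}{s^2},\qquad \mathbb E\,\mathcal E_T(\sqrt2\,W)=2\,\mathbb E\,\mathcal E_{2T}(W).\tag{7}$$

## 3. Analysis and optimization

We first derive a difference formula and use it to solve the problem with short forecasts. We then treat long forecasts. Finally, we prove two Gaussian inequalities and use them to compare the two answers.

### 3.1. Variance difference formula

Since $\xi_t$ has steady state mean zero, the Poisson equation has a solution $g:\mathcal S\to\mathbb R^d$, the performance potential. The variables
$$m_{t+1}:=\xi_t+g(X_{t+1})-g(X_t)\tag{8}$$
are martingale differences, bounded in norm by a constant $M$. Let $\Gamma(i):=\mathbb E[m_{t+1}m_{t+1}^{\mathsf T}\mid X_t=i]$. The partial sums of $m_{t+1}$ and of $\xi_t$ differ by a bounded amount, so $\sum_i\pi(i)\Gamma(i)=I$.

For finite $L$, we add the forecast inflow to the storage level and define
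$$y_t:=\frac1B\Big(Z_t+\sum_{k=t}^{t+L-1}\xi_k+g(X_{t+L})\Big).$$
By (8),
$$y_{t+1}=y_t+(m_{t+L+1}-u_t)/B.\tag{9}$$
Write $\langle a\rangle_T:=T^{-1}\sum_{t<T}\mathbb E\,a_t$ and
$$\mathcal Hf:=\tfrac12\Delta f-\tfrac14|\nabla f|^2 .$$
As in Xia (2016), the useful feature of the next formula is a square term of known sign. Its proof is a perturbed test function argument (Kushner, 1984).

**Lemma 1.** *Fix $B$, a finite $L$, and a policy in $\Psi_L$. Let $N_t$ be the closed ball with center $y_t$ and radius $(|u_t|+M)/B$. Suppose that $f$ and its first three derivatives are continuous and bounded on an open set containing all these balls. Let $D_{j,t}$ be the supremum over $N_t$ of the norm of the $j$th derivative. Then*
$$B^2\langle|u|^2\rangle_T=\langle\mathcal Hf(y)\rangle_T+\big\langle|Bu-\tfrac12\nabla f(y)|^2\big\rangle_T+R_T,\tag{10}$$
*where*
$$|R_T|\le C\big\langle D_2|u|^2+D_3(1+|u|)/B\big\rangle_T+O(1/T)$$
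*and $C$ depends only on the chain and its rewards.*

**Proof.** Condition on the seed and on $X_0,\ldots,X_{t+L}$. Then $y_t$ and $u_t$ are known, while $m_{t+L+1}$ has mean zero and covariance $\Gamma(X_{t+L})$. Expand $f(y_{t+1})$ first about $y_t-u_t/B$ and then about $y_t$. The conditional mean of $B^2[f(y_{t+1})-f(y_t)]$ is
$$-B\nabla f(y_t)\cdot u_t+\tfrac12\operatorname{tr}\big[\nabla^2f(y_t)\Gamma(X_{t+L})\big]+O\big(D_{2,t}|u_t|^2+D_{3,t}(1+|u_t|)/B\big).$$
The expected time average of this expression is $O(1/T)$, because the increments of $f$ telescope.

Next we replace $\Gamma$ by $I$. Let the matrix function $H$ solve $H-\boldsymbol PH=\Gamma-I$. Then
$$\mathbb E\operatorname{tr}\big[\nabla^2f(y_t)(\Gamma(X_{t+L})-I)\big]=\mathbb E\operatorname{tr}\big[\nabla^2f(y_t)(H(X_{t+L})-H(X_{t+L+1}))\big].$$
Summation by parts bounds the time average of the right side by $C\langle D_3(1+|u|)/B\rangle_T+O(1/T)$ in absolute value.

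Thus $\langle B\nabla f\cdot u\rangle_T$ equals $\langle\frac12\Delta f\rangle_T$ up to the stated error. Now use
$$B^2|u|^2=|Bu-\tfrac12\nabla f|^2+B\nabla f\cdot u-\tfrac14|\nabla f|^2.\qquad\square$$

### 3.2. Short forecasts

If $\phi>0$ and $-\Delta\phi=\lambda\phi$, then $\mathcal H(-2\log\phi)=\lambda$. This is the classical logarithmic transformation (Holland, 1977). Together with Lemma 1 it gives the following result.

**Theorem 1.** *If $L=L(B)$ satisfies $L/B^2\to0$, then $B^2V(B,L)\to\lambda$ as $B\to\infty$.*

**Proof.** First, we prove the lower bound. Fix $\varepsilon>0$ and let $\phi$ be the principal eigenfunction of $(1+\varepsilon)K$. Choose a smooth, compactly supported $f$ that equals $-2\log\phi$ on a neighborhood of $K':=(1+\varepsilon/2)K$. Then $\mathcal Hf$ is bounded, and it equals $\lambda/(1+\varepsilon)^2$ on $K'$.

By (8), $\mathbb E|y_t-Z_t/B|^2\le C(L+1)/B^2$. Since $Z_t/B\in K$, Chebyshev's inequality gives $\mathbb P\{y_t\notin K'\}\le C_\varepsilon(L+1)/B^2$. Drop the square term in (10), use $|u|\le1+|u|^2$, and let $T\to\infty$. We obtain
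$$(B^2+C_\varepsilon)V(B,L)\ge\frac{\lambda}{(1+\varepsilon)^2}-C_\varepsilon\Big(\frac{L+1}{B^2}+\frac1B\Big).$$
Letting $B\to\infty$ and then $\varepsilon\to0$ gives the lower bound.

Second, we construct a policy with $L=0$. Choose a smooth domain $\Omega\supset(1-\varepsilon)K$ whose closure lies in the interior of $K$. Its principal eigenvalue satisfies $\lambda'\le\lambda/(1-\varepsilon)^2$. Its eigenfunction $\phi$ is smooth up to the boundary. By Hopf's lemma, $|\nabla\phi|^2+\phi^4\ge c_0$ on $\overline\Omega$ for some $c_0>0$.

For $0<\theta<1$, put $f:=-2\log\phi+\theta/\phi$. Direct differentiation and Young's inequality give
$$\mathcal Hf=\lambda'+\frac{\lambda'\theta}{2\phi}-\frac{\theta^2|\nabla\phi|^2}{4\phi^4}\le\lambda'+C_1\theta^{2/3}-\frac{c_0\theta^2}{8\phi^4},\tag{11}$$
where $C_1$ does not depend on $\theta$. We use the stationary deterministic policy
$$u_t=\frac1{2B}\nabla f(y_t),\qquad y_t=\frac{Z_t+g(X_t)}B.\tag{12}$$
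In the rest of the proof, constants may depend on $\Omega$ and $\theta$, but not on $B$.

We claim that, for a small fixed $a>0$ and all large $B$, the process $y_t$ stays in
$$\Omega_B:=\{y\in\Omega:\phi(y)\ge aB^{-1/2}\}.$$
It starts there. On $\Omega_B$ we have $|u_t|\le C/(B\phi^2)\le C/a^2$, so the ball $N_t$ has radius $O(1/B)$ and lies in $\Omega$. If $\phi(y_t)>2aB^{-1/2}$, one step therefore cannot leave $\Omega_B$.

Otherwise $|\nabla\phi(y_t)|^2\ge c_0/2$ for large $B$, and (9) gives
$$B[\phi(y_{t+1})-\phi(y_t)]\ge\frac{\theta c_0}{16a^2}-M\max|\nabla\phi|-O(1/B).$$
The right side is positive if $a$ is chosen small and $B$ is then large. This proves the claim. It follows that $Z_t=By_t-g(X_t)\in BK$ for large $B$, so the policy is feasible.

On $N_t$ we have $\phi\ge\phi(y_t)/2$, and hence $D_{j,t}\le C\phi(y_t)^{-j-1}$. Therefore
$$D_{2,t}|u_t|^2+D_{3,t}(1+|u_t|)/B\le C\big(B^{-2}\phi^{-7}+B^{-1}\phi^{-4}\big)\le C'B^{-1/2}\phi(y_t)^{-4}.$$
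For large $B$, the last term of (11) absorbs this error. The square term in (10) vanishes under (12). Thus $\limsup_BB^2V(B,0)\le\lambda'+C_1\theta^{2/3}$. Let $\theta\to0$ and then $\varepsilon\to0$, and use $V(B,L)\le V(B,0)$. $\square$

### 3.3. Long forecasts

We begin with a property of (5). If $h$ is feasible for $w$, convexity of $K$ makes the linear interpolation of $h$ on any partition feasible for the interpolation of $w$. Interpolation does not increase $\int|h'|^2$. Consequently, interpolating $w$ does not increase $\mathcal E_T(w)$. Moreover, for a piecewise linear $w$, problem (5) is exactly the discrete problem on its partition.

Let $S^B$ be the piecewise linear path with $S^B(k/B^2)=B^{-1}\sum_{t<k}\xi_t$. If the cumulative sum of $u_t$ is rescaled in the same way to a path $h$, then $\int|h'|^2=\sum_t|u_t|^2$.

**Lemma 2.** *For every $T>0$ and every initial state, $\mathbb E\,\mathcal E_T(S^B)\to\mathbb E\,\mathcal E_T(W)<\infty$ as $B\to\infty$. The functional $\mathcal E_T$ is continuous in the uniform norm.*

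**Proof.** Let $K$ contain the ball of radius $\delta$ about the origin. A smooth path within $\delta/2$ of $w$ is feasible for every path within $\delta/2$ of $w$. So the convex nonnegative functional $\mathcal E_T$ is locally bounded, and therefore continuous.

Let $[w]$ be the Hölder seminorm of exponent $1/3$ on $[0,T]$. Let $n$ be the least positive integer with $[w](T/n)^{1/3}\le\delta$. The interpolation of $w$ on $n$ equal intervals is feasible, and its energy is at most $n^2\delta^2/T$. Hence $\mathcal E_T(w)\le C(1+[w]^6)$.

By (8) and the martingale invariance principle, $S^B$ converges in law to $W$. Burkholder's inequality gives $\mathbb E|S^B(t)-S^B(s)|^q\le C_q|t-s|^{q/2}$ for all $q\ge2$, uniformly in $B$. By Kolmogorov's criterion, every moment of $[S^B]$ is bounded uniformly in $B$. Thus $\mathcal E_T(S^B)$ converges in law and is uniformly integrable. $\square$

**Theorem 2.** *If $L=L(B)$ satisfies $L/B^2\to\infty$, where $L=\infty$ is allowed, then $B^2V(B,L)\to\mu$ as $B\to\infty$.*

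**Proof.** Fix $T$ and divide time into blocks of $\lceil TB^2\rceil$ stages. Under any policy, the cost of a block is at least the energy $\mathcal E_T$ of its rescaled input. Lemma 2 gives $\liminf_BB^2V(B,\infty)\ge\mathbb E\,\mathcal E_T(W)/T$. Taking the supremum over $T$ proves the lower bound. With Theorem 1, it also shows that $\mu$ is finite.

For the upper bound we average overlapping plans, as in the averaging fixed horizon control of Lin et al. (2012). Let $n=\lfloor TB^2\rfloor$. For each $k\ge0$, choose levels $z^k_k,\ldots,z^k_{k+n}\in BK$ that minimize $\sum_{t=k}^{k+n-1}|u^k_t|^2$, where $u_t^k:=\xi_t+z_t^k-z_{t+1}^k$. Set $Z_t=0$ for $t<n$, and
$$Z_t:=\frac1n\sum_{k=t-n+1}^{t}z^k_t\in BK\qquad(t\ge n).$$
The level $Z_{t+1}$ depends only on $X_0,\ldots,X_{t+n}$, so this policy belongs to $\Psi_L$ for large $B$. For $t\ge n$,
$$u_t=\frac1n\sum_{k=t-n+1}^tu_t^k+\frac{z_{t+1}^{t-n+1}-z_{t+1}^{t+1}}n .$$
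The inequalities of Jensen and Minkowski give
$$\sqrt{V(B,L)}\le\Big(\frac1n\max_{i\in\mathcal S}\mathbb E[\mathcal E_T(S^B)\mid X_0=i]\Big)^{1/2}+\frac{B\operatorname{diam}K}n .$$
By Lemma 2 and (6), $\limsup_BB\sqrt{V(B,L)}\le\sqrt\mu+(\operatorname{diam}K)/T$. Let $T\to\infty$. $\square$

### 3.4. Two Gaussian inequalities

It remains to compare $\lambda$ and $\mu$. Both directions come from inequalities in finite dimensions. Below, $\zeta$ is a standard Gaussian vector of the appropriate dimension.

Let $A\subset\mathbb R^d$ be a convex body and let $n\ge1$. For $x=(x_1,\ldots,x_n)\in\mathbb R^{nd}$, let $A(x)$ be the set of $z\in A$ such that $z+x_1+\cdots+x_k\in A$ for every $k\le n$. Define
$$\mathcal C:=\{x:A(x)\ne\emptyset\},\qquad q(x):=\operatorname{vol}A(x)/\operatorname{vol}A.\tag{13}$$
The set $\mathcal C$ is a linear image of $A^{n+1}$ and contains a neighborhood of the origin, so it is a convex body. The function $q$ takes values in $[0,1]$ and vanishes outside $\mathcal C$.

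**Lemma 3.** *With the notation (13),*
$$\mathbb E\operatorname{dist}(\sqrt2\,\zeta,\mathcal C)^2\le-2\log\mathbb E\,q(\zeta).\tag{14}$$

**Proof.** For $w\in\mathbb R^{nd}$ and $b>0$, put $Q(w,b):=\mathbb E\,q(w+\sqrt b\,\zeta)$ and $\psi:=-\log Q$. The function $\psi$ is smooth and nonnegative. Gradients and Laplacians of $Q$ and $\psi$ are taken in $w$.

First, we prove that
$$b\,(\Delta\psi+|\nabla\psi|^2)\le2\psi.\tag{15}$$
After dividing $A$ and $w$ by $\sqrt b$, we may assume $b=1$. Let $A_k:=A-(w_1+\cdots+w_k)$ for $0\le k\le n$. Let $\nu$ be the $\sigma$-finite law of a Brownian path $\omega$ on $[0,n]$ whose initial measure is Lebesgue measure divided by $\operatorname{vol}A$. Then $Q$ is the $\nu$-measure of the event that all the constraints $\omega_k\in A_k$ hold.

For $t\in(k-1,k)$, define two functions on $\mathbb R^d$:

- $F_t(x)$ is the density of $\omega_t$ under $\nu$ restricted to the constraints before $t$.
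- $G_t(x)$ is the probability of meeting the constraints after $t$, given $\omega_t=x$.

Both are positive, and both are Gaussian convolutions of bounded functions with compact support. We have $Q=\int F_tG_t$.

Adding a vector $v$ to $w_k$ leaves $F_t$ unchanged and replaces $G_t(x)$ by $G_t(x+v)$. Denote derivatives in $w_k$ by the subscript $k$. Integration by parts gives
$$\nabla_kQ=\int F_t\nabla G_t=-\int G_t\nabla F_t,\qquad \Delta_kQ=-\int\nabla F_t\cdot\nabla G_t .$$
Let $\widehat{\mathbb E}$ be expectation under $\nu$ conditioned on all the constraints. Under this law, $\omega_t$ has density $F_tG_t/Q$. Set
$$\alpha_t:=\nabla\log G_t(\omega_t),\qquad\beta_t:=-\nabla\log F_t(\omega_t).$$
The identities above say that $\widehat{\mathbb E}\alpha_t=\widehat{\mathbb E}\beta_t=-\nabla_k\psi$ and
$$\Delta_k\psi=-\widehat{\mathbb E}\big[(\alpha_t-\widehat{\mathbb E}\alpha_t)\cdot(\beta_t-\widehat{\mathbb E}\beta_t)\big].$$
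Bounding this covariance by half the sum of the two variances, we obtain
$$\Delta_k\psi+|\nabla_k\psi|^2\le\tfrac12\widehat{\mathbb E}|\alpha_t|^2+\tfrac12\widehat{\mathbb E}|\beta_t|^2,\qquad k-1<t<k.\tag{16}$$

Let $G_0(x)$ be the probability of meeting constraints $1,\ldots,n$ from $\omega_0=x$. Given $\omega_0=x$, the conditioned path is a Doob transform of Brownian motion with drift $\alpha_t$. Its relative entropy with respect to Brownian motion from $x$ is $-\log G_0(x)$. By Girsanov's theorem, this entropy equals half the expected integral of the squared drift (Föllmer, 1985).

The conditioned initial point has density $G_0/(Q\operatorname{vol}A)$ on $A$. Jensen's inequality therefore gives
$$\tfrac12\int_0^n\widehat{\mathbb E}|\alpha_t|^2dt=\widehat{\mathbb E}\log\frac1{G_0(\omega_0)}\le\log\widehat{\mathbb E}\frac1{G_0(\omega_0)}=\log\frac1Q=\psi .$$
The measure $\nu$ is invariant under time reversal, and $\operatorname{vol}A_n=\operatorname{vol}A$. For the reversed path, $(\operatorname{vol}A)F_t$ takes the place of $G_t$. The same bound thus holds for $\beta$. Integrating (16) over $(k-1,k)$ and summing over $k$ proves (15).

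Second, put $U(w,b):=2b\,\psi(w,b)$. The heat equation for $Q$ gives $2\partial_b\psi=\Delta\psi-|\nabla\psi|^2$. By (15),
$$\partial_bU=2\psi+b(\Delta\psi-|\nabla\psi|^2)\ge2b\,\Delta\psi=\Delta U.\tag{17}$$
Let $\widetilde W$ be a standard Brownian motion in $\mathbb R^{nd}$. By (17) and Itô's formula, $U(\sqrt2\,\widetilde W_t,1-t)$ is a nonnegative local supermartingale for $0\le t<1$. Its mean is therefore at most $U(0,1)$.

Separating $w$ from $\mathcal C$ by a hyperplane gives $Q(w,b)\le\exp(-\operatorname{dist}(w,\mathcal C)^2/(2b))$. Equivalently, $U(w,b)\ge\operatorname{dist}(w,\mathcal C)^2$. Hence $\mathbb E\operatorname{dist}(\sqrt{2t}\,\zeta,\mathcal C)^2\le U(0,1)$. Letting $t\to1$ proves (14). $\square$

**Remark 1.** Informally, $U(w,b)$ is the cost of smoothing a forecast input $w$ plus unforecast noise of variance $b$. Inequality (17) says that replacing one unit of unforecast variance by two units of forecast variance does not raise the expected cost.

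The next lemma goes in the opposite direction and holds for every convex body. It is related in spirit to the link between small ball probabilities and metric entropy (Kuelbs & Li, 1993), but its proof uses no coverings.

**Lemma 4.** *Let $\mathcal C\subset\mathbb R^N$ be any convex body, let $D(s):=\mathbb E\operatorname{dist}(\zeta,s\mathcal C)^2$, and let $c:=\sqrt{8/27}$. Then*
$$-\log\mathbb P\{\zeta\in\mathcal C\}\le\frac{27}8\int_c^\infty D(s)\,\frac{ds}s.\tag{18}$$

**Proof.** Let $p=2/3$ and $b=1/3$, so that $c=\frac23\sqrt p$. In this proof, put
$$\psi(w,s):=-\log\mathbb P\{w+\sqrt b\,\zeta\in s\mathcal C\}.$$
This function is smooth for $s>0$. Since $\mathcal C$ is bounded, $\psi$ and the derivatives used below grow at most polynomially in $w$, locally uniformly in $s$. We may thus differentiate under Gaussian expectations and integrate by parts.

The probability defining $\psi$ is unchanged when $w$, $s$ and $\sqrt b$ are multiplied by a common positive factor. Euler's identity and the heat equation give
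$$-s\,\partial_s\psi=w\cdot\nabla\psi+b(\Delta\psi-|\nabla\psi|^2).\tag{19}$$
From now on, evaluate all functions at $w=\sqrt p\,\zeta$. Define
$$\bar\psi(s):=\mathbb E\psi,\qquad a(s):=-s\bar\psi'(s),\qquad J(s):=\mathbb E|\nabla\psi|^2 .$$
Gaussian integration by parts gives $\mathbb E[\zeta\cdot\nabla\psi]=\sqrt p\,\mathbb E\Delta\psi$. Since $p+b=1$, the expectation of (19) reads $a=\mathbb E\Delta\psi-bJ$. Therefore
$$\mathbb E[\zeta\cdot\nabla\psi]=\sqrt p\,(a+bJ).\tag{20}$$

Next we bound the left side of (20). For $y\in\mathcal C$ and $t>0$, convexity gives $s\mathcal C+ty\subset(s+t)\mathcal C$. Hence $\psi(w+ty,s+t)\le\psi(w,s)$, and differentiation at $t=0$ yields
$$y\cdot\nabla\psi\le-\partial_s\psi\qquad\text{for all }y\in\mathcal C.\tag{21}$$
Write $\zeta$ as its nearest point in $cs\,\mathcal C$ plus a remainder. Apply (21) to the nearest point divided by $cs$, and apply the Cauchy–Schwarz inequality to the remainder. With (20), this gives
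$$\sqrt p\,(a+bJ)\le c\,a+\sqrt{J\,D(cs)}.$$
It follows that
$$(\sqrt p-c)\,a\le\sqrt{J\,D(cs)}-\sqrt p\,bJ\le\frac{D(cs)}{4b\sqrt p}.$$
Since $4b\sqrt p\,(\sqrt p-c)=8/27$, we have $a(s)\le\frac{27}8D(cs)$.

As $s\to\infty$, $\psi$ decreases pointwise to zero, so $\bar\psi(s)\to0$. Thus $\bar\psi(1)=\int_1^\infty a(s)\,ds/s$, which is at most the right side of (18). Finally, Jensen's inequality and $p+b=1$ give $\bar\psi(1)\ge-\log\mathbb P\{\zeta\in\mathcal C\}$. $\square$

### 3.5. The value of forecasts

We can now prove the main result.

**Theorem 3.** *For every $d\ge1$ and every convex body $K\subset\mathbb R^d$,*
$$4\,\mu(K)\le\lambda(K)\le\frac{729}{64}\,\mu(K).\tag{22}$$
*Consequently, for every finite ergodic chain with positive definite $\Sigma$, the weighted variance (3) in the storage model (2) satisfies*
$$4\le\lim_{B\to\infty}\frac{V(B,0)}{V(B,\infty)}\le\frac{729}{64}.\tag{23}$$

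**Proof.** Fix $T$, let $n$ be a power of two, and put $\tau=T/n$. Let $W^{(n)}$ interpolate $W$ linearly at the multiples of $\tau$. Let $\zeta$ consist of the $n$ increments of $W$ divided by $\sqrt\tau$. Define $\mathcal C$ and $q$ by (13) with $A=K/\sqrt\tau$. By the interpolation property in Section 3.3,
$$\operatorname{dist}(\rho\zeta,s\mathcal C)^2=\mathcal E_T(\rho W^{(n)};sK)\le\mathcal E_T(\rho W;sK)\qquad(\rho,s>0).\tag{24}$$

First, we apply Lemma 3. The number $\mathbb Eq(\zeta)$ is the probability that Brownian motion started uniformly in $K$ lies in $K$ at all multiples of $\tau$ up to $T$. By (4), $-2\log\mathbb Eq(\zeta)\le\lambda T+C$, where $C$ depends only on $K$. Hence
$$\mathbb E\,\mathcal E_T(\sqrt2\,W^{(n)})\le\lambda T+C.$$
Let $n\to\infty$. Continuity of $\mathcal E_T$, Fatou's lemma and (7) give $2\,\mathbb E\,\mathcal E_{2T}(W)\le\lambda T+C$. Dividing by $T$ and letting $T\to\infty$ yields $4\mu\le\lambda$.

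Second, we apply Lemma 4. By (24) and (7), $D(s)\le\mu T/s^2$. Therefore
$$-\log\mathbb P\{\zeta\in\mathcal C\}\le\frac{27}8\cdot\frac{\mu T}{2c^2}=\frac{729}{64}\cdot\frac{\mu T}2.\tag{25}$$
By compactness of $K$, the events $\{\zeta\in\mathcal C\}$ decrease, as $n\to\infty$, to the event $E_T$ that $z+W$ stays in $K$ on $[0,T]$ for some $z\in K$. So (25) also bounds $-\log\mathbb P(E_T)$.

Fix $\varepsilon>0$. Choose finitely many points $z_j\in K$ such that every $z\in K$ satisfies $z_j-z\in\varepsilon K$ for some $j$. On $E_T$, one of the paths $z_j+W$ stays in $(1+\varepsilon)K$. Applying (4) to this body gives
$$\mathbb P(E_T)\le C_\varepsilon\, e^{-\lambda T/(2(1+\varepsilon)^4)}.$$
Compare this with (25), and let $T\to\infty$ and then $\varepsilon\to0$. This proves the second inequality in (22), and in particular $\mu>0$. Theorems 1 and 2 now give (23). $\square$

The next theorem shows that the guaranteed gain cannot be increased.

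**Theorem 4.** *For the Euclidean unit ball $K_d\subset\mathbb R^d$, we have $\lambda(K_d)/\mu(K_d)\to4$ as $d\to\infty$. Hence $4$ is the largest lower bound in (22) and (23) that holds in all dimensions.*

**Proof.** Extend $W$ to a two-sided Brownian motion. Let $\kappa=d/4$ and
$$v(t):=\int_{\mathbb R}e^{-\kappa|t-s|}\,dW_s .$$
This stationary process is continuously differentiable, with $\mathbb E|v|^2=d/\kappa=4$ and $\mathbb E|v'|^2=d\kappa=d^2/4$. Put $I_T:=v(T)\cdot W_T-\int_0^Tv'\cdot W\,dt$. The Itô isometry gives
$$\mathbb EI_T=d\int_0^Te^{-\kappa t}dt-d\int_0^T(e^{-\kappa t}-1)\,dt=dT.$$

If $W=h+z$ with $|z(t)|\le1$, integration by parts gives
$$I_T=\int_0^Tv\cdot h'\,dt+\big[v\cdot z\big]_0^T-\int_0^Tv'\cdot z\,dt.$$
Apply the Cauchy–Schwarz inequality, take the infimum over $h$, and then take expectations. Using $\mathbb E\,\mathcal E_T(W)\le\mu T$, we obtain
$$dT\le2T\sqrt\mu+4+dT/2 .$$
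Hence $\mu(K_d)\ge d^2/16$.

The eigenvalue $\lambda(K_d)$ is the square of the first positive zero of the Bessel function $J_{d/2-1}$, so it equals $(1+o(1))d^2/4$. Together with (22), this proves the limit. Independent inputs uniform on $\{-1,1\}^d$ have $\Sigma=I$ and realize this ratio in (23). $\square$

Since both minimal variances decay as $B^{-2}$, the result can also be stated in units of storage.

**Corollary 1.** *In the model of Section 2, there is a unique $s>0$ such that $V(sB,0)/V(B,\infty)\to1$ as $B\to\infty$. It satisfies $2\le s\le27/8$.*

**Proof.** By Theorems 1 and 2, the ratio tends to $\lambda/(s^2\mu)$. Now apply (22). $\square$

**Remark 2.** The lower bound in Theorem 2 compares costs path by path, so it holds under any side information. The upper bounds in (23) and Corollary 1 therefore apply to every forecasting method, including noisy ones.

**Remark 3.** Suppose that the weight $\Sigma^{-1}$ in (3) is replaced by a positive definite matrix $\Theta$. Let $k$ be the condition number of $\Sigma^{1/2}\Theta\Sigma^{1/2}$. Comparing the two quadratic forms shows that every limit point of the ratio in (23) lies between $4/k$ and $729k/64$.

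## 4. Numerical example

We return to the original units and consider one storage of capacity $B$. For an interval of unit length, $\lambda=\pi^2$ and $\mu=\pi^2/6$. The second value is due to Lifshits and Podchishchailov (2024), and the Appendix derives it for definition (6).

The normalized interval has length $\eta_{\sigma l}^{-1/2}$, and the ordinary output variance is $\eta_{\sigma l}$ times the weighted one. Theorems 1 and 2 therefore give the following result.

**Corollary 2.** *Let $d=1$ and $\eta_{\sigma l}>0$. In the model (2) with capacity $B\to\infty$, the minimal steady state variance of the output is*
$$(1+o(1))\,\frac{\pi^2\eta_{\sigma l}^2}{B^2}\quad\text{if }L/B^2\to0,\qquad(1+o(1))\,\frac{\pi^2\eta_{\sigma l}^2}{6B^2}\quad\text{if }L/B^2\to\infty .$$

This links the two variances of Xia (2016). To leading order, the best steady state variance of the output depends only on the limiting cumulative variance of the input.

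For illustration, take a chain with two rewards $\eta\pm a$ that changes state with probability $\theta$. Its steady state variance is $\eta_{\sigma s}=a^2$, and $\eta_{\sigma l}=a^2(1-\theta)/\theta$. Table 1 evaluates Corollary 2 for two such sources.

**Table 1.** Limit of $B^2$ times the minimal output variance.

| $a$ | $\theta$ | $\eta_{\sigma s}$ | $\eta_{\sigma l}$ | No forecast | Perfect forecast |
|---|---|---|---|---|---|
| 2 | 0.5 | 4 | 4 | $16\pi^2\approx157.9$ | $8\pi^2/3\approx26.3$ |
| 1 | 0.1 | 1 | 9 | $81\pi^2\approx799.4$ | $27\pi^2/2\approx133.2$ |

Without storage, the second source has one quarter of the variance of the first. Behind a large storage, it has about five times the variance. For both sources, a perfect forecast is worth multiplying the capacity by $\sqrt6\approx2.45$.

## 5. Discussion and conclusion

We have determined, to leading order, the minimal $\Sigma^{-1}$-weighted variance of a Markov reward stream behind a large lossless convex storage, with short and with long forecasts. Knowing the whole future always divides this minimum by at least $4$ and never by more than $729/64$. Neither bound depends on the chain, the number of sources, or the shape of the storage constraint.

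Several questions remain open. The best upper constant in (22) lies between $6$ and $729/64$, and we have not identified it. Our comparison relies on the weight $\Sigma^{-1}$, and we do not know whether the dependence on the condition number in Remark 3 can be removed. Horizons comparable to $B^2$, conversion losses and power limits are not covered by our theorems.

## Appendix

We show that $\mu(K)=\pi^2/6$ for $K=[-\frac12,\frac12]$. Let $h$ attain $\mathcal E_T(W)$, put $z=W-h$, and extend $h'$ by zero outside $[0,T]$. One-sided variations show that the distribution $h''$ is nonnegative away from $\{z=\frac12\}$ and nonpositive away from $\{z=-\frac12\}$. These two sets are compact and disjoint. Thus $h'$ is piecewise monotone, increases only where $z=-\frac12$, and decreases only where $z=\frac12$.

Fix $c>0$. For every interval $[a,b]\subset[0,T]$,
$$W_b-W_a-c(b-a)-1\le\int_a^b(h'-c)_+\,dt.$$
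Each of the finitely many intervals that form $\{h'>c\}$ begins with $z=-\frac12$ and ends with $z=\frac12$. Equality therefore holds on those intervals, and
$$\int_0^T(h'-c)_+\,dt=O_c(T):=\sup\sum_i\big[W_{b_i}-W_{a_i}-c(b_i-a_i)-1\big],\tag{A.1}$$
where the supremum is over finite families of nonoverlapping intervals in $[0,T]$.

Now regulate $W_t-ct$ at both ends of $[0,1]$, starting from $0$. Each bracket in (A.1) is at most the overflow at $1$ during its interval. Equality holds on the interval from the start of an excursion away from $0$ to the last visit to $1$ in that excursion before $T$. These intervals carry all the overflow, so $O_c(T)$ is the total overflow.

The long-run mean overflow rate is $c/(e^{2c}-1)$ (Harrison, 1985, Chapter 5). Since $\mathbb EO_c(T)$ is superadditive, $\mathbb EO_c(T)/T$ never exceeds this limit. Use the identity $x^2=2\int_0^\infty[(x-c)_++(-x-c)_+]\,dc$, the symmetry of $W$, and dominated convergence. We obtain
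$$\mu=4\int_0^\infty\frac{c}{e^{2c}-1}\,dc=\frac{\pi^2}6 .$$

## References

Dereich, S., & Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Annals of Probability*, 33, 1397–1421.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic differential systems*, Lecture Notes in Control and Information Sciences 69 (pp. 156–163). Springer.

Friedman, J., & Linial, N. (1993). On convex body chasing. *Discrete & Computational Geometry*, 9, 293–321.

Haessig, P., Kovaltchouk, T., Multon, B., Ben Ahmed, H., & Lascaud, S. (2014). Computing an optimal control policy for an energy storage. arXiv:1404.6389.

Harrison, J. M. (1985). *Brownian motion and stochastic flow systems*. Wiley.

Holland, C. J. (1977). A new energy characterization of the smallest eigenvalue of the Schrödinger equation. *Communications on Pure and Applied Mathematics*, 30, 755–765.

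Kanoria, Y., Montanari, A., Tse, D., & Zhang, B. (2011). Distributed storage for intermittent energy sources: Control design and performance limits. arXiv:1110.4441.

Krengel, U., & Sucheston, L. (1977). Semiamarts and finite values. *Bulletin of the American Mathematical Society*, 83, 745–747.

Kuelbs, J., & Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116, 133–157.

Kushner, H. J. (1984). *Approximation and weak convergence methods for random processes*. MIT Press.

Lifshits, M. A., & Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. Preprint.

Lifshits, M. A., & Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications*, 125, 401–427.

Lifshits, M. A., & Siuniaev, A. (2021). Energy of taut strings accompanying random walk. *Probability and Mathematical Statistics*, 41.

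Lin, M., Liu, Z., Wierman, A., & Andrew, L. L. H. (2012). Online algorithms for geographical load balancing. In *Proceedings of the International Green Computing Conference*.

Lv, Y. (2019). Brownian motion between two random trajectories. *Markov Processes and Related Fields*, 25.

Salehi, J. D., Zhang, Z.-L., Kurose, J., & Towsley, D. (1998). Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing. *IEEE/ACM Transactions on Networking*, 6, 397–410.

Su, H.-I., & El Gamal, A. (2011). Limits on the benefits of energy storage for renewable integration. arXiv:1109.3841.

Xia, L. (2016). Optimization of Markov decision processes under the variance criterion. *Automatica*, 73, 269–278.

Xia, L., & Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Yu, C., Shi, G., Chung, S.-J., Yue, Y., & Wierman, A. (2020). The power of predictions in online control. In *Advances in Neural Information Processing Systems 33*.
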